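\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\mse}{\mathrm{mse}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{A Short Proof of the Performance Bound of Sparse Estimation
with Sensing Matrix Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
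\maketitle

\begin{abstract}
This paper concerns unbiased estimation of a sparse vector when Gaussian noise
affects the sensing matrix as well as the measurements. For the unit sensing
matrix, Tang, Chen and Gu proved a Hammersley-Chapman-Robbins bound (HCRB) that
removes the discontinuity of the constrained Cram\'er-Rao bound (CCRB). Their
proof inverts a block matrix coupling all the zero entries and then takes a
limit. Here the theorem is given a short, self-contained proof. Each zero entry
is tested at two points, obtained by moving the smallest nonzero entry to that
position with either sign, and the Cauchy-Schwarz inequality is applied once.
The nonzero entries are handled by Bessel's inequality, which also yields the
CCRB for a general sensing matrix. The resulting HCRB has a simpler expression
than the original, and is strictly larger whenever the vector has a zero entry.
\end{abstract}

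\section{Introduction}

In sparse recovery, a vector $\bx\in\mathbb{R}^n$ with at most $s$ nonzero
entries has to be estimated from
\begin{equation}\label{eq:plain}
\by=\bA\bx+\mathbf{n},
\end{equation}
where $\bA\in\mathbb{R}^{m\times n}$ is a known sensing matrix and $\mathbf{n}$
is white Gaussian noise. Lower bounds on the mean squared error (MSE) show how
much an estimator can gain from sparsity. The best bound for unbiased estimators
is that of Barankin \cite{Barankin}. It is seldom explicit, so one usually works
with the Cram\'er-Rao bound or with the Hammersley-Chapman-Robbins bound (HCRB)
\cite{CR,GH}.

For the model \eqref{eq:plain}, the constrained Cram\'er-Rao bound (CCRB) was
found by Ben-Haim and Eldar \cite{BE}; see \cite{DL} for arbitrary constraint
sets. This bound jumps when one of the $s$ nonzero entries becomes zero. For the
unit sensing matrix, Jung, Ben-Haim, Hlawatsch and Eldar \cite{JBHE} reduced the
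jump with test points that delete the smallest nonzero entry and create an entry
elsewhere. Schmutzhard et al.\ \cite{SJHBE} removed the jump by a reproducing
kernel argument. These derivations for the unit sensing matrix rely on a noise
variance that does not depend on $\bx$.

That property is lost when $\bA$ is randomly perturbed. The Cram\'er-Rao bound
of the perturbed model without sparsity is due to Wiesel, Eldar and Yeredor
\cite{WEY}. Tang, Chen and Gu \cite{TCG} treated the sparse case. They computed
the CCRB and, for the unit sensing matrix, strengthened it to an HCRB without a
jump \cite[Theorem 4]{TCG}. Their proof of this theorem is the only one known to
us. It evaluates the Gram matrix of $n-s+1$ centered likelihood ratios, one of
which has a different noise variance. This matrix is inverted by the
Sherman-Morrison and block inversion formulas, and the limit of the inverse is
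calculated as one test point approaches $\bx$. A second limiting argument
identifies the contribution of the support with the CCRB.

The contribution of this paper is a proof of that theorem which needs neither
the Gram matrix nor its inverse. Two ingredients of \cite{TCG} are kept: the
splitting of the MSE into a support part and a non-support part, and the test
point that moves the smallest nonzero entry to an empty position. The new step
is to pair this point with its mirror image, in which the moved entry has the
opposite sign. The difference of the two likelihood ratios already gives more
than the theorem asserts. Testing against a difference of densities is a
classical device, due to Kiefer \cite{Kiefer} and contained in Barankin's theory.
Odd symmetry in an empty coordinate was used in \cite{JBHE} to construct
estimators, and thus an upper bound. For the support part we use the familiar
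view of information inequalities as orthogonal projections; see, e.g.,
\cite{JSH}. No result of these papers is assumed in the proofs.

Section \ref{sec:setting} describes the model. Section \ref{sec:CCRB} treats the
support part, and reproves the closed forms of the CCRB in
\cite[Theorems 1 and 2]{TCG} along the way. Section \ref{sec:HCRB} treats the
non-support part and states the main theorem. Section \ref{sec:conclusion}
concludes, and the remaining proofs are in the Appendices.

\subsection*{Notation}

As in \cite{TCG}, we write $\bU_m$ for the identity matrix of order $m$ and
$\be_k$ for the $k$th standard basis vector. A subscript $\Lambda$ selects the
entries of a vector, or the columns of a matrix, with indices in $\Lambda$. The
norm $\|\cdot\|$ is Euclidean, and $\delta_{ij}$ is the Kronecker symbol.

\section{Problem Setting}\label{sec:setting}

The observation is
\begin{equation}
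\by=(\bA+\mathbf{E})\bx+\mathbf{n}.
\end{equation}
All entries of $\mathbf{E}$ and $\mathbf{n}$ are independent centered Gaussian
variables, with variance $\sigma_e^2$ for $\mathbf{E}$ and $\sigma_n^2$ for
$\mathbf{n}$. Hence
\[
\by\sim\mathcal{N}(\bA\bx,\sigma_\bx^2\bU_m),\qquad
\sigma_\bx^2=\sigma_e^2\|\bx\|^2+\sigma_n^2 .
\]
The parameter ranges over the set $\mathcal{X}_s$ of vectors with at most $s$
nonzero entries, $1\le s\le n$. An estimator $\hat{\bx}=\hat{\bx}(\by)$ has bias
$\bb(\bx)=E_{\by;\bx}[\hat{\bx}]-\bx$, and $\mathcal{U}$ is the class of
estimators whose bias vanishes on all of $\mathcal{X}_s$.

From now on, fix $\bx\in\mathcal{X}_s$ with support $S$ and $\sigma_\bx>0$, and
let $E$ be the expectation at $\bx$. Put
\[
\bd=\hat{\bx}-\bx,\qquad \bz=(\by-\bA\bx)/\sigma_\bx .
\]
Then $\bz$ is standard Gaussian and $\mse(\hat{\bx})=E\|\bd\|^2$. Since only
lower bounds are sought, the MSE at $\bx$ is assumed finite throughout.

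Let $p(\by;\bx)$ be the density of $\by$. For a shift $\bv$ with
$\sigma_{\bx+\bv}>0$, the likelihood ratio is
\begin{equation}\label{eq:L}
L_\bv=\frac{p(\by;\bx+\bv)}{p(\by;\bx)}
=\rho^{m/2}\exp\left(\frac{\|\bz\|^2}{2}
-\frac{\rho}{2}\left\|\bz-\frac{\bA\bv}{\sigma_\bx}\right\|^2\right),
\qquad \rho=\frac{\sigma_\bx^2}{\sigma_{\bx+\bv}^2}.
\end{equation}
Multiplying by $L_\bv$ turns an expectation at $\bx$ into one at $\bx+\bv$. Thus,
whenever the bias at $\bx+\bv$ exists,
\begin{equation}\label{eq:basic}
E[\bd\,L_\bv]=\bv+\bb(\bx+\bv).
\end{equation}
Both parts of the bound come from this identity.

\section{The Constrained CRB}\label{sec:CCRB}

Let $\Lambda=S$ if $|S|=s$, and $\Lambda=\{1,\ldots,n\}$ if $|S|<s$. Call
$\hat{\bx}$ \emph{locally unbiased} at $\bx$ if $\bb$ and its partial derivatives
in the coordinates $k\in\Lambda$ vanish at $\bx$. Every estimator in
$\mathcal{U}$ has this property, because $\bx+t\be_k\in\mathcal{X}_s$ for
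$k\in\Lambda$ and all $t$. Define
\begin{equation}\label{eq:score}
\ell_\bv=\frac{\bz^\T\bA\bv}{\sigma_\bx}
+\frac{\sigma_e^2\,\bx^\T\bv}{\sigma_\bx^2}\left(\|\bz\|^2-m\right),
\qquad c=\frac{2m\sigma_e^4}{\sigma_\bx^2}.
\end{equation}
The variable $\ell_\bv$ is the score in the direction $\bv$, and it has the
following standard properties.

\begin{lem}\label{lem:score}
For all $\bv,\bw\in\mathbb{R}^n$,
\begin{equation}\label{eq:fisher}
\sigma_\bx^2\,E[\ell_\bv\ell_\bw]=(\bA\bv)^\T\bA\bw+c\,(\bx^\T\bv)(\bx^\T\bw).
\end{equation}
If $\hat{\bx}$ is locally unbiased at $\bx$, then $E[\bd\,\ell_\bv]=\bv$ for
every $\bv$ supported in $\Lambda$.
\end{lem}
\begin{proof}
This is verified in Appendix \ref{app:score}.
\end{proof}

The CCRB follows on choosing directions whose scores are orthogonal. For the unit
sensing matrix, these are the direction of $\bx$ and directions perpendicular
to it.

\begin{thm}\label{thm:CCRB}
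Suppose that $\bG=\bA_\Lambda^\T\bA_\Lambda$ is nonsingular and that $\hat{\bx}$
is locally unbiased at $\bx$. Then
\begin{equation}\label{eq:CCRB}
E\|\bd_\Lambda\|^2\ \ge\ \mathrm{CCRB}:=
\sigma_\bx^2\left[\tr(\bG^{-1})
-\frac{2m\sigma_e^4\|\bG^{-1}\bx_\Lambda\|^2}
{\sigma_\bx^2+2m\sigma_e^4\,\bx_\Lambda^\T\bG^{-1}\bx_\Lambda}\right].
\end{equation}
\end{thm}
\begin{proof}
Choose an orthonormal basis $\{\bw_i\}$ of $\mathbb{R}^{|\Lambda|}$ such that
$\bG^{-1/2}\bx_\Lambda=r\bw_1$ with $r\ge0$. Regard $\bv_i=\bG^{-1/2}\bw_i$ as
vectors of $\mathbb{R}^n$ supported in $\Lambda$. Then
$(\bA\bv_i)^\T\bA\bv_j=\delta_{ij}$ and $\bx^\T\bv_i=r\delta_{i1}$. By
Lemma \ref{lem:score}, the scores $\ell_{\bv_i}$ are orthogonal, with
$\sigma_\bx^2E[\ell_{\bv_i}^2]=1+cr^2\delta_{i1}$ and
$E[\bd\,\ell_{\bv_i}]=\bv_i$. Bessel's inequality, summed over the entries of
$\bd_\Lambda$, gives
\[
E\|\bd_\Lambda\|^2\ge\sum_i\frac{\|\bv_i\|^2}{E[\ell_{\bv_i}^2]}
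=\sigma_\bx^2\left[\sum_i\|\bv_i\|^2-\frac{c\,\|r\bv_1\|^2}{1+cr^2}\right].
\]
This is \eqref{eq:CCRB}, since $\sum_i\|\bv_i\|^2=\tr(\bG^{-1})$,
$r\bv_1=\bG^{-1}\bx_\Lambda$ and $r^2=\bx_\Lambda^\T\bG^{-1}\bx_\Lambda$.
\end{proof}

For $|S|=s$, the hypothesis on $\bG$ follows from the standing assumption
$\mathrm{spark}(\bA)>2s$ of \cite{TCG}. For $\bA=\bU_n$ and $|S|=s$, one has
$\bG=\bU_s$ and $m=n$, so that
\begin{equation}\label{eq:CCRBunit}
E\|\bd_S\|^2\ \ge\ \mathrm{CCRB}=\sigma_\bx^2\left(s-
\frac{2n\sigma_e^4\|\bx\|^2}{\sigma_\bx^2+2n\sigma_e^4\|\bx\|^2}\right).
\end{equation}

\section{The Hammersley-Chapman-Robbins Bound}\label{sec:HCRB}

It remains to bound the error outside the support. In this section $|S|=s$, the
index $q\in S$ is that of a nonzero entry of least magnitude, and
\[
\beta=x_q^2/\sigma_\bx^2>0 .
\]
For a fixed $j\notin S$, consider the two shifts
\begin{equation}\label{eq:pair}
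\bv_+=-x_q\be_q+x_q\be_j,\qquad \bv_-=-x_q\be_q-x_q\be_j .
\end{equation}
The points $\bx+\bv_\pm$ have the same sparsity and the same norm as $\bx$, and
therefore the same noise variance. They yield the key estimate.

\begin{lem}\label{lem:pair}
Let $\bA=\bU_n$ and $\hat{\bx}\in\mathcal{U}$. For every $j\notin S$,
\begin{equation}\label{eq:entry}
E[d_j^2]\ge\sigma_\bx^2\,\frac{2\beta}{\e^{2\beta}-1}.
\end{equation}
\end{lem}
\begin{proof}
Apply the Cauchy-Schwarz inequality to $d_j$ and $L_{\bv_+}-L_{\bv_-}$. The two
moments required are computed in Appendix \ref{app:pair}.
\end{proof}

Adding the two parts gives the main theorem. Its assertions (ii) and (iii) make
up \cite[Theorem 4]{TCG}, and (i) is a stronger form of (ii).

\begin{thm}\label{thm:HCRB}
Let $\bA=\bU_n$ with $n\ge2$, let $\bx$ have exactly $s$ nonzero entries, and let
$\hat{\bx}\in\mathcal{U}$. Take $\mathrm{CCRB}$ from \eqref{eq:CCRBunit}, and set
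\[
g(\beta)=\frac{\beta(1-2\sigma_e^2\beta)^2}{(\e^\beta-1)(1+2n\sigma_e^4\beta)}.
\]
\begin{enumerate}
\item[(i)] The MSE at $\bx$ obeys
\begin{equation}\label{eq:new}
\mse(\hat{\bx})\ge\mathrm{CCRB}+\sigma_\bx^2(n-s)\frac{2\beta}{\e^{2\beta}-1}.
\end{equation}
\item[(ii)] Consequently,
\begin{equation}\label{eq:old}
\mse(\hat{\bx})\ge\mathrm{CCRB}
+\sigma_\bx^2(n-s)\frac{\beta\e^{-\beta}}{\e^\beta-1}
\left(1-\frac{1}{n-s+\e^\beta(1-g(\beta))^{-1}}\right).
\end{equation}
For $s<n$, the bound \eqref{eq:new} is strictly larger than \eqref{eq:old}.
\item[(iii)] One has $0\le g(\beta)<1$ for all $\beta>0$. For fixed $\sigma_e$ and
$\sigma_n$, one has $g(\beta)\to1$ as $x_q\to0$ with $\sigma_\bx$ bounded away
from zero.
\end{enumerate}
\end{thm}
\begin{proof}
Appendix \ref{app:HCRB} deduces this from \eqref{eq:CCRBunit} and
Lemma \ref{lem:pair}.
\end{proof}

\begin{rem}
The condition on $\sigma_\bx$ in (iii) is tacit in \cite{TCG}. It holds if
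$\sigma_n>0$, and also if $s\ge2$ and the other entries are held fixed. In the
remaining case, $\sigma_n=0$ and $s=1$, the ratio $\beta=1/\sigma_e^2$ does not
depend on $x_q$, and $g(\beta)$ does not tend to $1$. The bounds \eqref{eq:new}
and \eqref{eq:old} hold in that case too.
\end{rem}

\subsection{Further Analysis of the HCRB}

The observations below are not needed for the proof of Theorem \ref{thm:HCRB}.

The factor $2\beta/(\e^{2\beta}-1)$ tends to $1$ as $\beta\to0$. Thus
\eqref{eq:new}, like \eqref{eq:old}, passes continuously into the CCRB for
nonmaximal support. The factor equals $\e^{-\beta}\beta/\sinh\beta$, so it is
smaller than the factor $\e^{-\beta}$ obtained in \cite{SJHBE} for the special
case $\sigma_e=0$.

Symmetry explains why the coupling between the zero entries can be dropped. For
$\bA=\bU_n$ and $j\notin S$, consider the statistic
\[
\varphi(\by)=\frac{x_q\,(L_{\bv_+}-L_{\bv_-})}{\e^{2\beta}-1}.
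\]
By the moments in Appendix \ref{app:pair}, it has mean $\pm x_q$ at
$\bx+\bv_\pm$, and $E[\varphi^2]$ equals the right side of \eqref{eq:entry}.
Changing the sign of $y_j$ exchanges $L_{\bv_+}$ and $L_{\bv_-}$. Hence $\varphi$
is odd in $y_j$, and has mean zero at every parameter whose $j$th entry is zero.
Imposing unbiasedness at such parameters therefore cannot improve
\eqref{eq:entry}. All the test points used in \cite{TCG}, except $\bx+\bv_+$, are
of this kind.

Finally, the equality of the noise variances at $\bx$ and $\bx+\bv_\pm$ does not
involve $\bA$. The same pair thus gives a closed-form bound for a general sensing
matrix, a direction suggested in the conclusion of \cite{TCG}.

\begin{corol}\label{cor:general}
Let $\bA$ have nonzero columns $\ba_1,\ldots,\ba_n$, let $|S|=s$, and let $\bA_S$
have full column rank. With $\mathrm{CCRB}$ as in \eqref{eq:CCRB}, every
$\hat{\bx}\in\mathcal{U}$ satisfies
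\[
\mse(\hat{\bx})\ge\mathrm{CCRB}+\sum_{j\notin S}
\frac{4x_q^2}{\e^{\beta\|\ba_q-\ba_j\|^2}+\e^{\beta\|\ba_q+\ba_j\|^2}
-2\e^{\beta(\|\ba_q\|^2-\|\ba_j\|^2)}}.
\]
\end{corol}
\begin{proof}
Equations \eqref{eq:CS} and \eqref{eq:kernel} of Appendix \ref{app:pair} hold for
every $\bA$. Since $\bA\bv_\pm=x_q(-\ba_q\pm\ba_j)$, the $j$th denominator is
$E[(L_{\bv_+}-L_{\bv_-})^2]$. It is positive because $\bA\bv_+\ne\bA\bv_-$. Sum
the resulting bounds on $E[d_j^2]$ and add Theorem \ref{thm:CCRB}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The HCRB of Tang, Chen and Gu follows, in a stronger form, from Bessel's
inequality on the support and one mirror pair of test points for each zero entry.
Two questions are not settled here. The first is the exact Barankin bound when
$\sigma_e>0$. The second is to find, for a general perturbed sensing matrix, a
closed-form bound that joins the maximal and nonmaximal support cases
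continuously; this is not claimed for Corollary \ref{cor:general}.

\appendix

\section{Proof of Lemma \ref{lem:score}}\label{app:score}

Equation \eqref{eq:fisher} follows from \eqref{eq:score} and the Gaussian moments
\[
E[\bz\bz^\T]=\bU_m,\qquad E[\bz(\|\bz\|^2-m)]=\mathbf{0},\qquad
E[(\|\bz\|^2-m)^2]=2m .
\]

The second assertion is linear in $\bv$, so take $\bv=\be_k$ with $k\in\Lambda$.
Replace $\bv$ by $t\bv$ in \eqref{eq:L}. Then $\rho(0)=1$ and
$\rho'(0)=-2\sigma_e^2\bx^\T\bv/\sigma_\bx^2$, whence
$\partial_tL_{t\bv}|_{t=0}=\ell_\bv$. Differentiating \eqref{eq:basic} along
$t\bv$ at $t=0$, and using local unbiasedness, gives $E[\bd\,\ell_\bv]=\bv$.

To justify differentiation under the expectation, restrict $t$ to a compact
interval around $0$ on which $3/4\le\rho\le2$. There the exponent in \eqref{eq:L}
is at most $\|\bz\|^2/8+C\|\bz\|$, and $\partial_t\ln L_{t\bv}$ is a polynomial in
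$\bz$ of degree at most two with bounded coefficients. Hence
$|\partial_tL_{t\bv}|\le C'\e^{\|\bz\|^2/6}$, with constants $C,C'$ independent of
$t$ and $\bz$. Both $\e^{\|\bz\|^2/6}$ and $\|\bd\|$ are square integrable, so
their product is integrable and dominated convergence applies.\qed

\section{Proof of Lemma \ref{lem:pair}}\label{app:pair}

The points $\bx+\bv_\pm$ lie in $\mathcal{X}_s$, so \eqref{eq:basic} gives
$E[d_jL_{\bv_\pm}]=\pm x_q$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:CS}
4x_q^2\le E[d_j^2]\;E[(L_{\bv_+}-L_{\bv_-})^2].
\end{equation}
Let $\bv,\bw\in\{\bv_+,\bv_-\}$. Since $\|\bx+\bv\|=\|\bx\|$, one has $\rho=1$ in
\eqref{eq:L}, that is,
$L_\bv=\exp\bigl(\bz^\T\bA\bv/\sigma_\bx-\|\bA\bv\|^2/(2\sigma_\bx^2)\bigr)$.
The formula $E[\exp(\mathbf{h}^\T\bz)]=\exp(\|\mathbf{h}\|^2/2)$ then gives
\begin{equation}\label{eq:kernel}
E[L_\bv L_\bw]=\exp\left((\bA\bv)^\T\bA\bw/\sigma_\bx^2\right).
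\end{equation}
Now put $\bA=\bU_n$. As $\|\bv_\pm\|^2=2x_q^2$ and $\bv_+^\T\bv_-=0$, the last
factor in \eqref{eq:CS} equals $2\e^{2\beta}-2$. With $x_q^2=\sigma_\bx^2\beta$,
this is \eqref{eq:entry}.\qed

\section{Proof of Theorem \ref{thm:HCRB}}\label{app:HCRB}

For (i), write $\mse(\hat{\bx})=E\|\bd_S\|^2+\sum_{j\notin S}E[d_j^2]$ and apply
\eqref{eq:CCRBunit} and \eqref{eq:entry}.

For (iii), note that $\e^\beta-1$ exceeds both $\beta$ and $\beta^2$ when
$\beta>0$. The latter holds because the exponential series gives
$\e^\beta-1-\beta^2>\beta(\beta^2-3\beta+6)/6>0$. Therefore, as $n\ge2$,
\[
0\le\beta(1-2\sigma_e^2\beta)^2\le\beta+4\sigma_e^4\beta\cdot\beta^2
<(\e^\beta-1)(1+2n\sigma_e^4\beta),
\]
which says that $0\le g(\beta)<1$. If $x_q\to0$ with $\sigma_\bx$ bounded away from
zero, then $\beta\to0$ and $\beta/(\e^\beta-1)\to1$, so $g(\beta)\to1$.

For (ii), the factor in large parentheses in \eqref{eq:old} lies in $(0,1)$ by
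(iii), while
\[
\frac{2\beta}{\e^{2\beta}-1}
=\frac{2}{1+\e^{-\beta}}\cdot\frac{\beta\e^{-\beta}}{\e^\beta-1}
>\frac{\beta\e^{-\beta}}{\e^\beta-1}.
\]
Thus the right side of \eqref{eq:new} is at least that of \eqref{eq:old}, and
exceeds it if $s<n$.\qed

\end{document}
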